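# The Error of the Multivariate Gaussian Approximation of Multiple Access Interference in Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, the error made by modelling multiple access interference plus white Gaussian noise as a Gaussian vector is studied. For independent, equiprobable binary symbols and any spreading matrix $S$, the relative entropy from the Gaussian law with the same covariance $C$ is shown to be at least $\Lambda/12$, where $\Lambda$ is the sum of the fourth powers of the entries of $S^TC^{-1}S$. It is at most a multiple of $\Lambda$ that depends on the peak signal-to-noise ratio (SNR) but not on the dimensions. At bounded peak SNR, the constant $1/12$ becomes exact as the diagonal of $S^TC^{-1}S$ tends uniformly to zero, and the total variation distance is then determined as well. An extension to nonuniform priors is given. For random binary spreading with processing gain $N$, fixed load and fixed noise level, it follows that the approximation holds in total variation on $L$ chips if and only if $L=o(N^{3/4})$. The exponent falls to $2/3$ for nondegenerate soft priors that do not depend on the spreading, and to $1/2$ if the covariance is replaced by its diagonal.

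## 1 Introduction

Optimal detection of one user in a code-division multiple-access (CDMA) channel requires the density of the multiple access interference (MAI) plus noise. This density is a mixture of exponentially many Gaussians. Low-complexity receivers, such as the probabilistic data association (PDA) detector [2], replace it by a single Gaussian. Tan and Rasmussen [1] took this replacement as the starting point for nonlinear minimum mean squared error (MMSE) detection. They obtained a simplified PDA detector by further replacing the covariance with a multiple of the identity. Their derivation prompts a basic question. How far is the interference vector from Gaussian, and which property of the signatures decides this?

Gaussianity of the MAI has mostly been studied after filtering. In [3], the scalar output of the linear MMSE filter was found to be nearly Gaussian in relative entropy, and in [4] asymptotic normality was proved for a broad class of linear receivers. For the whole vector, the relative entropy equals the gap between the mutual informations with Gaussian and with binary inputs. With random spreading, this gap follows from Tanaka's formula [5], treated rigorously in [6, 7]. The formula has an error of $o(N)$, so it cannot tell when the relative entropy itself vanishes.

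In fixed dimension, the relative entropy is known to be asymptotic to a quadratic form in the cumulants. This was shown for identically distributed sums in [8], and for large noise in [9]. Scalar lower bounds by cumulants were given in [10]. The high-dimensional central limit theorems in [11, 12, 13] need no noise, but they are driven by Lyapunov-type quantities, such as the sum of the fourth moments of the whitened summands. For $L$ chips at fixed load, that sum has order $L^2/N$, so it is small only for $L=o(\sqrt N)$. In [14], noisy random projections were compared with a white Gaussian law. A two-sided, dimension-free estimate for a given matrix does not appear to be known.

In this paper, such an estimate is derived. Let $\sigma^2$ be the noise variance, $G=S^TC^{-1}S$, $\gamma=\max_kG_{kk}$ and $\Lambda=\sum_{j,k}G_{jk}^4$. For independent equiprobable binary symbols, every matrix with $\|S\|^2\le\rho\sigma^2$, and every $\epsilon>0$, the relative entropy $D$ is shown to satisfy
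$$\frac{\Lambda}{12}\le D\le\Big(\frac{1+\epsilon}{12}+c(\rho,\epsilon)\,\gamma\Big)\Lambda .\tag{1}$$
There is no restriction on the numbers of users and chips, and $\Lambda$ may be small or large. The accuracy of the approximation can therefore be read from a matrix that the PDA detector already inverts. A corresponding estimate is obtained for arbitrary independent bounded symbols.

A large system analysis then gives the thresholds $N^{3/4}$, $N^{2/3}$ and $N^{1/2}$ stated in the abstract, with the limiting total variation distance at each. For equiprobable symbols, no binary spreading matrices of bounded norm improve on the exponent $3/4$.

The upper bound uses a weighted form of Bargmann's isometry [15]. Its unweighted form is the Hermite expansion of the chi-square divergence, used for scalar constellations in [16]. The resulting exponential moments are estimated with the Boué–Dupuis formula [17, 18], in the spirit of the variance bounds for convex functions in [19, 20].

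Section 2 describes the model, and Section 3 proves the lower bound in (1). Section 4 supplies the exponential moment estimates, which lead to the general error estimate in Section 5. Total variation is treated in Section 6 and large systems in Section 7. Examples and conclusions follow in Sections 8 and 9.

## 2 System Model

The MAI plus noise on $L$ chips is
$$r=Sd+n .$$
Here $S=[s_1,\dots,s_K]$ is any fixed real $L\times K$ matrix whose columns belong to the interfering users. The noise $n\sim\mathcal N(0,\sigma^2I)$, with $\sigma>0$, is independent of $d$. The symbols $d_k\in[-1,1]$ are independent, with means $m_k$, variances $v_k$ and $p$th cumulants $\kappa_{pk}$. For binary symbols,
$$v_k=1-m_k^2,\qquad \kappa_{3k}=-2m_kv_k,\qquad \kappa_{4k}=-2v_k(1-3m_k^2).$$
The $m_k$ are true prior means, as in the first PDA stage. Estimates fed back from the same received vector are not covered.

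Let $P$ be the law of $r$. Its multivariate Gaussian approximation is
$$P_G=\mathcal N(Sm,C),\qquad C=\sigma^2I+SVS^T,\qquad V=\mathrm{diag}(v_k).$$
The error is measured by the total variation distance $\mathrm{TV}(P,P_G)\in[0,1]$ and by the relative entropy, in nats,
$$D=D(P\|P_G)=\tfrac12\log\det(C/\sigma^2)-I(d;r)<\infty .\tag{2}$$
If an independent desired user is added, the chain rule shows that $D$ also bounds the mean relative entropy between that user's true posterior and the posterior computed from $P_G$.

Throughout, $\rho\ge1$ is an upper bound on the peak SNR $\|S\|^2/\sigma^2$, where $\|\cdot\|$ is the operator norm. With $G$, $\gamma$ and $\Lambda$ as in Section 1, put
$$\Gamma=\Gamma_3+\Gamma_4,\qquad \Gamma_p=\frac1{2\,p!}\sum_{j,k}\kappa_{pj}\kappa_{pk}G_{jk}^p\ \ge0 .$$
For equiprobable binary symbols, $\Gamma=\Lambda/12$. The Euclidean norm is written $|\cdot|$, and the $L^{10}$ norm of a random variable is written $\|\cdot\|_{10}$.

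## 3 Multivariate Gaussian Approximation

Whiten the signal by setting
$$y=C^{-1/2}(r-Sm)=U(d-m)+C^{-1/2}n,\qquad U=[u_1,\dots,u_K]=C^{-1/2}S .$$
Both error measures are unchanged. In these coordinates $P_G=\mathcal N(0,I)$. The two densities are denoted by $p$ and $p_G$, and the expectations by $\mathsf E_P$ and $\mathsf E_G$. Since $\sigma^2I\preceq C\preceq(1+\rho)\sigma^2I$,
$$U^TU=G,\qquad \|U\|^2\le\rho,\qquad UVU^T=I-\sigma^2C^{-1}\preceq\theta I,\qquad \theta=\frac{\rho}{1+\rho}.\tag{3}$$
Also $|G_{jk}|\le\gamma\le\rho$ and $\sum_kG_{kk}^5\le\gamma\Lambda$. By Hoeffding's lemma, $e^Ty$ is sub-Gaussian under $P$ with variance proxy $(1+\rho)|e|^2$. Hence
$$\|e^Ty\|_{10}=O(\sqrt\rho\,|e|)\qquad\text{for all }e\in\mathbb R^L.\tag{4}$$

Let $H_p(\cdot\,;w)$ be the monic Hermite polynomial for variance $w$, so that
$$H_3(x;w)=x^3-3wx,\qquad H_4(x;w)=x^4-6wx^2+3w^2,\qquad H_p(x;0)=x^p.$$
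For real or complex linear forms $\ell,\ell'$ in a centred Gaussian vector,
$$\mathsf E\big[H_p(\ell;\mathsf E\ell^2)\,H_q(\ell';\mathsf E\ell'^2)\big]=\delta_{pq}\,p!\,(\mathsf E\ell\ell')^p.\tag{5}$$
Define
$$W_j(y)=\sum_k\sum_{p=3}^4\frac{\kappa_{pk}}{p!}H_p(u_k^Ty;\,jG_{kk}),\qquad j=0,1,2 .$$
For $p=3,4$, the mean of $H_p(u_k^Ty;G_{kk})$ under $P$ is the $p$th cumulant of $u_k^Ty$, namely $\sum_j\kappa_{pj}G_{jk}^p$. Together with (5), this gives
$$\mathsf E_GW_1=0,\qquad \mathsf E_GW_1^2=2\Gamma,\qquad \mathsf E_PW_1=2\Gamma .\tag{6}$$

For the rest of this section, let the symbols be equiprobable and binary. Then $W_1$ lies in the fourth Hermite chaos, and each component of $\nabla W_1$ lies in the third.

Write $y=O(d,Z)$, where $Z$ is standard Gaussian and the matrix $O$ has orthonormal rows. Composition with $O$ preserves the chaos. Each component of $\nabla W_1$ is thus a combination of products of Hermite polynomials in $(d,Z)$ of total degree three. These products are of three kinds:

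- Products multilinear in $d$ have the same inner products as they would for Gaussian $d$.
- Products containing $H_2(d_k;1)$ vanish.
- The terms $H_3(d_k;1)=-2d_k$ remain orthogonal to all others, and their mean square is $4$ instead of $6$.

It follows that
$$\mathsf E_P|\nabla W_1|^2\le\mathsf E_G|\nabla W_1|^2=4\,\mathsf E_GW_1^2=8\Gamma .$$
Gaussian integration by parts gives
$$\mathsf E_P[\nabla W_1\cdot\nabla\log(p/p_G)]=4\,\mathsf E_PW_1=8\Gamma .$$
By Cauchy–Schwarz, the relative Fisher information satisfies
$$J=\mathsf E_P|\nabla\log(p/p_G)|^2\ge8\Gamma=\tfrac23\Lambda .\tag{7}$$

Let $J(\lambda)$ be the same quantity for $\sqrt\lambda\,y+\sqrt{1-\lambda}\,\xi$, with $\xi$ an independent standard Gaussian vector. De Bruijn's identity states that $D=\int_0^1J(\lambda)\,d\lambda/(2\lambda)$, and $J(\lambda)$ is nondecreasing [21]. The interpolated vector has the same form as $y$, with $\sqrt\lambda\,U$ in place of $U$. Thus (7) gives $J(\lambda)\ge\frac23\lambda^4\Lambda$, and integration proves the following.

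**Theorem 1.** *For independent equiprobable binary symbols, every $S$ and every $\sigma>0$, we have $D\ge\Lambda/12$.*

## 4 Gaussian Exponential Moments

The upper bound requires exponential moments of a function with small Hessian, perturbed by a tail term.

**Lemma.** *Let $g$ be a standard Gaussian vector and $\psi$ a $C^2$ function with $\|\nabla^2\psi\|\le\eta\le1/2$. There are random vectors $g_+$ and $g_-$ satisfying, with an absolute implied constant,*
$$\mathsf Eg_\pm=\frac{\mathsf E\nabla\psi(g)}{1\pm\eta},\qquad \|e^T(g_\pm-\mathsf Eg_\pm)\|_{10}=O(|e|)\quad\text{for all }e,\tag{8}$$
*such that, for every Lipschitz function $\Psi\ge0$,*
$$\log\mathsf Ee^{\psi(g)-\Psi(g)^2}\ge\mathsf E\psi+\frac{\mathrm{Var}\,\psi}{2(1+\eta)}-\mathsf E\Psi(g_+)^2 .\tag{9}$$
*If $\Psi$ is $\sqrt{\vartheta/2}$-Lipschitz with $\vartheta<1-\eta$, then also*
$$\log\mathsf Ee^{\psi(g)+\Psi(g)^2}\le\mathsf E\psi+\frac{\mathrm{Var}\,\psi}{2(1-\eta)}+\frac{1-\eta}{1-\eta-\vartheta}\,\mathsf E\Psi(g_-)^2 .\tag{10}$$

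*Proof.* Let $g=B_1$ for a Brownian motion $B$. For continuous $\Phi$ of at most quadratic growth with $\mathsf Ee^{\Phi(g)}<\infty$, the Boué–Dupuis formula [17, 18] reads
$$\log\mathsf Ee^{\Phi(g)}=\sup_\nu\mathsf E\Big[\Phi\Big(g+\int_0^1\nu_\tau\,d\tau\Big)-\frac12\int_0^1|\nu_\tau|^2d\tau\Big].$$
The supremum is over progressively measurable $\nu$ with $\mathsf E\int|\nu|^2<\infty$.

Put $\omega_\tau=\mathsf E[\nabla\psi(g)\mid\mathcal F_\tau]$ and $g_\pm=g+(1\pm\eta)^{-1}\int_0^1\omega_\tau\,d\tau$. The Clark–Ocone formula gives $\mathsf E\int|\omega|^2=\mathrm{Var}\,\psi$. Since $e^T\nabla\psi$ is $\eta|e|$-Lipschitz, Gaussian concentration and conditional Jensen give (8).

By Taylor's theorem and adaptedness,
$$\Big|\mathsf E\psi\Big(g+\int\nu\Big)-\mathsf E\psi(g)-\mathsf E\int\omega\cdot\nu\Big|\le\frac\eta2\,\mathsf E\int|\nu|^2 .$$
The choice $\nu=\omega/(1+\eta)$ proves (9).

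For (10), take any $\nu$ and let $\ell^2=\int|\nu-\omega/(1-\eta)|^2$. Completing the square bounds the variational expression by
$$\mathsf E\psi+\frac{\mathrm{Var}\,\psi}{2(1-\eta)}+\mathsf E\Big[\big(\Psi(g_-)+\sqrt{\vartheta/2}\,\ell\big)^2-\frac{1-\eta}2\ell^2\Big].$$
Maximizing the last bracket over $\ell$ gives (10). ∎

## 5 Approximation Error for Arbitrary Spreading

General symbols in $[-1,1]$ are now allowed. Fix $0<\eta\le1/(8(1+\rho))$. In this section, $O(\cdot)$ hides absolute constants and $c$ denotes constants depending only on $\rho$ and $\eta$. The symbol $\zeta$ denotes any quantity of modulus at most $c\gamma\Lambda$.

### 5.1 Complex Representation

Let $a,b,\xi$ be independent standard Gaussian vectors in $\mathbb R^L$, independent of $y$. Set
$$t=(a+ib)/\sqrt2,\qquad x=\sqrt2\,a,\qquad z_k=u_k^Tt .$$
Then $\mathsf Ez_jz_k=0$, $\mathsf Ez_j\bar z_k=G_{jk}$ and $u_k^Tx=z_k+\bar z_k$. Independence of the symbols gives
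$$F(t):=\mathsf E_Pe^{t^Ty-t^Tt/2}=\prod_kF_k(z_k),\qquad F_k(z)=e^{-v_kz^2/2}\,\mathsf Ee^{z(d_k-m_k)} .$$
For fixed $x$,
$$|F(t)|^2=e^{-|x|^2/4+|b|^2/2}\Big|\int p(y)\,e^{x^Ty/2}e^{ib^Ty/\sqrt2}\,dy\Big|^2 .$$
By Plancherel's theorem, the mean of this over $b$ is $(4\pi)^{L/2}e^{-|x|^2/4}\int p(y)^2e^{x^Ty}dy$. Multiplying by the density of $x$ gives $\int p(y)^2p_G(x-y)/p_G(y)\,dy$. Thus, for any weight $w>0$,
$$\mathsf E\big[|F(t)|^2w(x)\big]=\mathsf E_P\Big[\frac{p(y)}{p_G(y)}\,\mathsf E_\xi w(y+\xi)\Big].$$
Jensen's inequality now yields
$$D\le T_1+T_2,\qquad T_1=\log\mathsf E\big[|F(t)|^2w(x)\big],\qquad T_2=-\mathsf E_P\log\mathsf E_\xi w(y+\xi).\tag{11}$$

The weight will be close to $e^{-W_2}$. Let $A=\mathsf EW_2(x)^2=16\Gamma_3+32\Gamma_4\le32\Gamma$. By (5), the variance of $2\,\mathrm{Re}\,W_0(t)$ and its covariance with $W_2(x)$ both equal $4\Gamma$. Moreover, $\mathsf E_\xi W_2(y+\xi)=W_1(y)$. Therefore
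$$\mathrm{Var}\big(2\,\mathrm{Re}\,W_0(t)-W_2(x)\big)=A-4\Gamma,\qquad \mathsf E_G\mathrm{Var}_\xi W_2(y+\xi)=A-2\Gamma .\tag{12}$$

### 5.2 Truncation

For $|z|\le1/2$ we have $|\mathsf Ee^{z(d_k-m_k)}-1|\le e-2<1$. On this disc, $\log F_k(z)=\sum_{p\ge3}\kappa_{pk}z^p/p!$ is therefore analytic and uniformly bounded.

Fix a smooth $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $0<\delta\le1/8$, define
$$\phi(t)=\sum_k\chi(|z_k|/\delta)\log|F_k(z_k)|^2,$$
$$h(x)=\sum_{k:\,G_{kk}\le\delta^2}\chi(|u_k^Tx|/\delta)\sum_{p=3}^4\frac{\kappa_{pk}}{p!}H_p(u_k^Tx;2G_{kk}),\qquad f(y)=\mathsf E_\xi h(y+\xi).$$
Each summand has second derivatives $O(\delta)$ in its argument $z_k$ or $u_k^Tx$. By (3), the sums have Hessians of norm $O(\rho\delta)$. Choose $\delta=\delta(\rho,\eta)$ so that the Hessians of $h$, of $f$, and of $(a,b)\mapsto\phi(t)-h(x)$ have norm at most $\eta$.

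We claim that
$$\phi(t)-2\,\mathrm{Re}\,W_0(t)\ \text{ and }\ h(x)-W_2(x)\ \text{ each have mean }\zeta\text{ and variance }\zeta.\tag{13}$$
In the first difference, separate the Taylor terms $2\,\mathrm{Re}\sum_k\kappa_{pk}z_k^p/p!$ with $5\le p\le9$. These are centred, and by (5) their variances are $O(\sum_{j,k}|G_{jk}|^p)=\zeta$.

What remains of either difference is a sum of functions $e_k$, evaluated at $z_k$ or $u_k^Tx$, with
$$|e_k(z)|\le c\big(|z|+\sqrt{G_{kk}}\big)^{10},\qquad |\nabla e_k(z)|\le c\big(|z|+\sqrt{G_{kk}}\big)^9 .$$
When $|z|+\sqrt{G_{kk}}\le\delta$, this is Taylor's theorem for $\phi$, and $e_k=0$ for $h$. Elsewhere it follows from polynomial growth. The mean of the sum is at most $c\sum_kG_{kk}^5$ in modulus. By the Gaussian Poincaré inequality and (3), its variance is at most $c\sum_kG_{kk}^9$. This proves (13).

The same bound on $e_k$, with (4) and (6), gives
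$$\mathsf E_Pf=2\Gamma+\zeta .\tag{14}$$
Under $P_G$, the function $f-W_1$ is a conditional expectation of $h-W_2$. It therefore also has mean $\zeta$ and variance $\zeta$.

For a function $\psi$ of a standard Gaussian vector, $|\mathsf E\nabla\psi|$ is the norm of its projection on the linear functions. The polynomials $W_1(y)$, $W_2(x)$ and $\mathrm{Re}\,W_0(t)$ have no such component. Hence
$$|\mathsf E_G\nabla f|^2=\zeta,\qquad |\mathsf E\nabla_{a,b}(\phi-h)|^2=\zeta .\tag{15}$$

### 5.3 Tail Terms

Hoeffding's lemma gives $\log|F_k(z)|^2\le(\mathrm{Re}\,z)^2+v_k(\mathrm{Im}\,z)^2$ for all $z$. Put $\beta=1/(2\rho(1+\rho))$ and $\delta'=\beta\delta/8$. Since $(|s|-\delta')_+^2\ge s^2-2\delta'|s|$, for $|z|>\delta$ we have
$$(\mathrm{Re}\,z)^2+v_k(\mathrm{Im}\,z)^2\le(1+\beta)(|\mathrm{Re}\,z|-\delta')_+^2+(v_k+\beta)(|\mathrm{Im}\,z|-\delta')_+^2 .$$
Consequently,
$$\log|F(t)|^2\le\phi(t)+\Psi_1(x)^2+\Psi_2(b)^2,\tag{16}$$
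where $\Psi_1,\Psi_2\ge0$ are defined by
$$\Psi_1(x)^2=2\sum_k\big(|u_k^Tx|/2-\delta'\big)_+^2,\qquad \Psi_2(b)^2=\sum_k(v_k+\beta)\big(|u_k^Tb|/\sqrt2-\delta'\big)_+^2 .$$
By (3), $\Psi_1$ is $\sqrt{\rho/2}$-Lipschitz and $\Psi_2$ is $\sqrt{\vartheta/2}$-Lipschitz, with
$$\vartheta=\theta+\beta\rho=1-\frac1{2(1+\rho)}<1-\eta .$$

Suppose a random vector splits as $q'+q''$, with $\|u_k^Tq'\|_{10}\le c\sqrt{G_{kk}}$ for every $k$. The bound $(|s|-\delta')_+^2\le c|s|^{10}$ and the Lipschitz property then give
$$\mathsf E\Psi_j(q'+q'')^2\le\zeta+\rho\,\mathsf E|q''|^2,\qquad j=1,2.\tag{17}$$

### 5.4 Error Estimate

Take $w=e^{-h-\Psi_1^2}$ in (11). Variances are compared below by means of
$$(1-\eta)X^2-Y^2/\eta\le(X+Y)^2\le(1+\eta)X^2+2Y^2/\eta.$$

By (16), $T_1\le\log\mathsf Ee^{\phi-h+\Psi_2^2}$. Apply (10) on $\mathbb R^{2L}$ with $\psi=\phi-h$. Its mean and variance are controlled by (12) and (13). Splitting $g_-$ into its centred part and its mean, (8), (15) and (17) show that the tail term is $\zeta$. Hence
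$$T_1\le\tfrac12(A-4\Gamma)+O(\eta)\Gamma+\zeta .\tag{18}$$

For $T_2$, apply (9) for each fixed $y$, with $\psi=-h(y+\cdot)$ and $\Psi=\Psi_1(y+\cdot)$. Let $\varsigma(y)$ be the standard deviation of $h(y+\xi)$ over $\xi$. Then
$$T_2\le\mathsf E_Pf-\frac{\mathsf E_P\varsigma^2}{2(1+\eta)}+\mathsf E\Psi_1(y+g_+)^2,\qquad \mathsf E[g_+\mid y]=-\frac{\nabla f(y)}{1+\eta}.\tag{19}$$
Talagrand's transport inequality [21] provides a coupling of $y\sim P$ and $y'\sim P_G$ with $\mathsf E|y-y'|^2\le2D$. The Poincaré inequality, applied to $h(y+\xi)-h(y'+\xi)$, gives $|\varsigma(y)-\varsigma(y')|\le\eta|y-y'|$. With (12) and (13),
$$\mathsf E_P\varsigma^2\ge(1-\eta)\,\mathsf E_G\varsigma^2-2\eta D\ge A-2\Gamma-O(\eta)(\Gamma+D)-\zeta .$$

For the last term in (19), write $y+g_+=q'+q''$, where
$$q'=y+\big(g_+-\mathsf E[g_+\mid y]\big)-\frac{\nabla f(y')-\mathsf E_G\nabla f}{1+\eta},\qquad q''=-\frac{\nabla f(y)-\nabla f(y')+\mathsf E_G\nabla f}{1+\eta}.$$
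The three parts of $q'$ meet the condition for (17), by (4), (8) and Gaussian concentration, respectively. By (15), $\mathsf E|q''|^2\le4\eta^2D+\zeta$. The last term in (19) is therefore at most $\eta D+\zeta$. Using (14),
$$T_2\le2\Gamma-\tfrac12(A-2\Gamma)+O(\eta)(\Gamma+D)+\zeta .$$
When this is added to (18), the quantity $A$ cancels, leaving $D\le\Gamma+O(\eta)(\Gamma+D)+\zeta$. Since $D$ is finite, for all sufficiently small $\eta$,
$$D\le\Gamma+O(\eta)\Gamma+\zeta .\tag{20}$$

For the reverse inequality, let $P_*$ have density proportional to $e^fp_G$. By (10) with $\Psi=0$, we have $\log\mathsf E_Ge^f\le\Gamma+O(\eta)\Gamma+\zeta$. Together with (14), this gives
$$0\le D(P\|P_*)=D-\mathsf E_Pf+\log\mathsf E_Ge^f\le D-\Gamma+O(\eta)\Gamma+\zeta .\tag{21}$$
Choosing $\eta$ small in terms of $\rho$ and $\epsilon$ proves the main result.

**Theorem 2.** *For every $\rho\ge1$ and $\epsilon>0$, there is a constant $c(\rho,\epsilon)$ such that*
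$$|D-\Gamma|\le\epsilon\Gamma+c(\rho,\epsilon)\,\gamma\Lambda$$
*for all $K$ and $L$, all independent symbols in $[-1,1]$, and all $S$ with $\|S\|^2\le\rho\sigma^2$. For equiprobable binary symbols, (1) holds, and in particular $\Lambda/12\le D\le c(\rho)\Lambda$.*

Some dependence on $\rho$ is necessary. For equiprobable binary symbols and fixed $S\ne0$, (2) diverges as $\sigma\to0$, while $\Lambda$ stays bounded.

For these symbols, $\Lambda$ also gives the order of the gain of nonlinear over linear MMSE estimation of the MAI:
$$\frac{2\Lambda}{3(1+\rho)}\le\sigma^{-2}\,\mathsf E\big|S\,\mathsf E[d\mid r]-SS^TC^{-1}r\big|^2\le c(\rho)\Lambda .\tag{22}$$
Indeed, the vector inside the norm equals $\sigma^2C^{-1/2}\nabla\log(p/p_G)(y)$. The middle term thus lies between $J/(1+\rho)$ and $J$, and (7) gives the lower bound.

For the upper bound, put $\lambda_0=(1+\theta)/2$ and $U'=U/\sqrt{\lambda_0}$. The system with unit noise and matrix $(I-U'U'^T)^{-1/2}U'$ has whitened matrix $U'$ and peak SNR at most $2\rho$. Its interpolated vector at $\lambda_0$ has the law of $y$. De Bruijn's identity and Theorem 2 for that system give $\frac12J\log(1/\lambda_0)\le c(2\rho)\lambda_0^{-4}\Lambda$.

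## 6 Total Variation Distance

Consider a sequence of systems with a common $\rho$ and with $\gamma\Lambda=o(1+\Gamma)$. Let $\eta\to0$ so slowly that $\zeta=o(1+\Gamma)$. By (20), (21) and the Lemma with $\Psi=0$, for each fixed real $\lambda$,
$$D(P\|P_*)=o(1+\Gamma),\qquad \log\mathsf E_Ge^{\lambda f}=\lambda^2\Gamma+o(1+\Gamma).\tag{23}$$
Pass to a subsequence on which $\Gamma\to\Gamma_\infty\in[0,\infty]$.

If $\Gamma_\infty$ is finite, Pinsker's inequality gives $\mathrm{TV}(P,P_*)\to0$. Under $P_G$, the function $f$ converges in law to $X\sim\mathcal N(0,2\Gamma_\infty)$, with convergence of all exponential moments. Hence
$$\mathrm{TV}(P_*,P_G)\to\tfrac12\,\mathsf E|e^{X-\Gamma_\infty}-1|=\mathrm{erf}\big(\sqrt{\Gamma_\infty}/2\big).$$

If $\Gamma_\infty=\infty$, Markov's inequality and (23) with $\lambda=1/2,1$ bound both $P_G(f>\Gamma)$ and $P_*(f\le\Gamma)$ by $e^{-\Gamma/4+o(\Gamma)}$. Data processing then gives
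$$P(f\le\Gamma)\le\frac{D(P\|P_*)+\log2}{\Gamma/4-o(\Gamma)}\to0,$$
so $\mathrm{TV}(P,P_G)\to1$.

For equiprobable binary symbols, the assumption $\gamma\Lambda=o(1+\Gamma)$ holds whenever $\gamma\to0$. Also $\gamma^4\le\Lambda$. If instead $\gamma$ stays away from zero, some projection $u_k^Ty$ has fourth cumulant at most $-2\gamma^4$. Its tenth moment is bounded by (4), so $\mathrm{TV}(P,P_G)$ cannot tend to zero. These arguments establish the following.

**Theorem 3.** *Along any sequence of systems with bounded peak SNR and $\gamma\Lambda=o(1+\Gamma)$,*
$$\mathrm{TV}(P,P_G)=\mathrm{erf}\big(\sqrt\Gamma/2\big)+o(1).$$
*For equiprobable binary symbols and bounded peak SNR, $\mathrm{TV}(P,P_G)\to0$ if and only if $\Lambda\to0$.*

## 7 Large System Analysis

As in [1], let the symbols be binary and the chips be independent and uniform on $\{\pm N^{-1/2}\}$. Fix $\sigma$, let $K/N\to\alpha\in(0,\infty)$, and observe the first $L$ chips, where $L\to\infty$ and $L=o(N)$. The priors $m_k$ are deterministic, and their empirical distribution converges to the law of a variable $M$. All laws are conditional on $S$, and limits are in probability over $S$.

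Every diagonal entry of $C$ equals
$$\sigma_K^2=\sigma^2+\frac1N\sum_kv_k\ \longrightarrow\ \sigma_e^2=\sigma^2+\alpha\,\mathsf E(1-M^2).$$
The simplified PDA detector uses the white approximation $P_W=\mathcal N(Sm,\sigma_K^2I)$ for $r$.

Bernstein's inequality and a net of the unit sphere give $\|C-\sigma_K^2I\|\to0$ and $\|S\|^2\to\alpha$. Thus the peak SNR is bounded with probability tending to one, and $\gamma\le L/(N\sigma^2)\to0$. Let $R=S^TS$. For any real coefficients $a_k$,
$$\sum_{j,k}a_ja_kG_{jk}^p=\Big|(C^{-1/2})^{\otimes p}\sum_ka_ks_k^{\otimes p}\Big|^2=(1+o(1))\,\sigma_e^{-2p}\sum_{j,k}a_ja_kR_{jk}^p .\tag{24}$$

The diagonal entries of $R$ equal $L/N$. The variables $NR_{jk}$, $j<k$, are pairwise independent sums of $L$ random signs. Their second, third and fourth moments are $L$, $0$ and $3L^2-2L$. For bounded $a_k$, the last sum in (24) has standard deviation $O(KL^{p/2}/N^p)$. Chebyshev's inequality gives
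$$\Lambda\sim\frac1{\sigma_e^8}\Big(\frac{\alpha L^4}{N^3}+\frac{3\alpha^2L^2}{N^2}\Big),\qquad \Gamma_3=\Big(\frac{\alpha\,\mathsf E[M^2(1-M^2)^2]}{3\sigma_e^6}+o(1)\Big)\frac{L^3}{N^2}.$$
In particular, $\Gamma_4=O(\Lambda)=o(L^3/N^2)$. Theorems 2 and 3 now apply if $m=0$, or if the coefficient in $\Gamma_3$ is positive. In every case, $D=O(L^3/N^2)$.

For the white approximation, matching second moments give $D(P\|P_W)=D+D(P_G\|P_W)$. The second term is asymptotic to $\|C-\sigma_K^2I\|_F^2/(4\sigma_e^4)$, and
$$\|C-\sigma_K^2I\|_F^2=\frac{L(L-1)}{N^2}\sum_kv_k^2+\sum_{j\ne k}v_jv_k\Big(R_{jk}^2-\frac L{N^2}\Big).$$
The last sum is centred, with standard deviation $O(L/N)$.

If $L^2/N$ is bounded, then $D\to0$, so $P$ may be replaced by $P_G$ in total variation. In coordinates that make $P_W$ standard, $\log(dP_G/dP_W)$ is quadratic. Its Hessian tends to zero in norm, and its variance is asymptotic to $2D(P_G\|P_W)$. The Lemma gives the same error-function limit as in Section 6. If $L^2/N\to\infty$ and $\mathsf E(1-M^2)^2>0$, the distance tends to one, because it cannot decrease when chips are added.

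**Theorem 4.** *Under the assumptions of this section:*

*(a) If all $m_k=0$, then*
$$D(P\|P_G)\sim\frac1{12\sigma_e^8}\Big(\frac{\alpha L^4}{N^3}+\frac{3\alpha^2L^2}{N^2}\Big).$$

*(b) If $\Pr(0<|M|<1)>0$, then*
$$D(P\|P_G)\sim\frac{\alpha\,\mathsf E[M^2(1-M^2)^2]}{3\sigma_e^6}\,\frac{L^3}{N^2}.$$

*(c) If $\Pr(|M|<1)>0$, then*
$$D(P\|P_W)\sim\frac{\alpha\,\mathsf E[(1-M^2)^2]}{4\sigma_e^4}\,\frac{L^2}{N}.$$

*In each case, the total variation distance is $\mathrm{erf}(\sqrt\Delta/2)+o(1)$, where $\Delta$ is the right-hand side.*

By monotonicity in $L$, the distance vanishes if and only if $L=o(N^{3/4})$, $L=o(N^{2/3})$ or $L=o(N^{1/2})$, respectively, over the whole range $1\le L\le N$.

Finally, consider equiprobable symbols and any deterministic matrices with entries $\pm N^{-1/2}$ and bounded norm, still at fixed load and noise level. Here $0\preceq G\preceq I$, so $\sum_jG_{jk}^2\le G_{kk}$. Combining this with $G_{jk}^2\le(G_{jj}^2+G_{kk}^2)/2$ gives
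$$\sum_kG_{kk}^4\le\Lambda\le\sum_kG_{kk}^3 .$$
Every $G_{kk}$ has order $L/N$. Theorem 3 and monotonicity in $L$ show that $\mathrm{TV}(P,P_G)$ tends to zero if $L=o(N^{2/3})$, and to one if $L/N^{3/4}\to\infty$.

Random spreading therefore attains the best possible exponent. Walsh codes attain the worst. To see this, let $K=N$ and $L$ be powers of two. The first $L$ rows of the Sylvester–Hadamard matrix consist of $N/L$ copies of one Hadamard matrix, which gives $\Lambda=L^3/(N^2(1+\sigma^2)^4)$.

## 8 Numerical Examples

For one equiprobable binary user at SNR $s$, we have $\Lambda=s^4/(1+s)^4$. Equation (1) then recovers the classical low-SNR gap $s^4/12$ between Gaussian and binary signalling.

The following values are evaluations of Theorem 4, not simulations. For $\alpha=1$ and $\sigma^2=0.1$, they give the number of chips at which the limiting total variation distance is $0.1$, corresponding to $\Delta\approx0.0316$.

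| Covariance | Priors | Number of chips |
|---|---|---|
| Full | $m_k=0$ | $0.863\,N^{3/4}$ |
| Full | $m_k=\pm1/2$ | $0.745\,N^{2/3}$ |
| Diagonal | $m_k=0$ | $0.391\,N^{1/2}$ |

## 9 Conclusions

For equiprobable binary symbols at bounded peak SNR, the error of the multivariate Gaussian approximation has been shown to have the exact order $\sum_{j,k}(s_j^TC^{-1}s_k)^4$, for every spreading matrix and in every dimension. The same sum gives the order of the loss in mutual information from binary signalling, and of the gain from nonlinear MMSE estimation of the MAI.

With random spreading at fixed load, keeping the full covariance extends the range of validity from $o(N^{1/2})$ to $o(N^{3/4})$ chips. Nondegenerate soft priors skew the symbols and reduce it to $o(N^{2/3})$. Over all $N$ chips, the true and Gaussian laws are asymptotically singular. The good performance reported for PDA-type detectors at fixed load therefore cannot be attributed to closeness of the two laws.
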